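\documentclass{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs,enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\Ag}{\mathit{Ag}}
\newcommand{\St}{\mathit{St}}
\newcommand{\Act}{\mathit{Act}}
\newcommand{\Must}{\mathit{Act}^{\mathit{must}}}
\newcommand{\AP}{\mathit{AP}}
\newcommand{\Trk}{\mathit{Trk}}
\newcommand{\last}{\mathit{last}}
\newcommand{\uval}{\mathbf{u}}
\newcommand{\abstr}{\mathcal{A}}
\newcommand{\BGX}{\mathrm{SL}_X[\mathrm{BG}]}
\newcommand{\Hor}{\mathit{Hor}}
\newcommand{\Ver}{\mathit{Ver}}
\newcommand{\kw}[1]{\mathsf{#1}}
\newcommand{\case}[1]{\smallskip\noindent\underline{#1:}}

\title{When Is Three-valued Abstraction Sound for Strategy Logic?\\
An Exact Criterion and Its Undecidability under Perfect Recall}
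\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Three-valued abstraction has been proposed as a way to verify Strategy Logic (SL) on smaller models. States are merged, and every definite verdict of the abstract model is reported for the concrete one. Such verdicts can be wrong, so we ask which abstractions are sound. For finite game structures and perfect-recall strategies, we give a necessary and sufficient condition and prove that it is undecidable, in fact $\Pi^0_1$-complete. Undecidability holds with two agents, and already for next-time Boolean-goal sentences. Hence no effectively checkable notion of simulation captures sound abstraction for SL. On the positive side, soundness for full SL is PSpace-complete when abstract states are told apart by their atoms, and is decidable in polynomial time when the abstract model is deterministic and has no undefined atoms. Verdicts on one-goal sentences are always correct.
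\end{abstract}

\section{Introduction}

Strategy Logic (SL) \cite{CHP10,MMPV14} specifies multi-agent systems by quantifying over strategies and assigning them to agents. Unlike ATL$^*$ \cite{AHK02}, it can test one strategy against several behaviours of the other agents, as the definitions of equilibrium and dominance require. Its model checking problem is decidable but non-elementary \cite{MMPV14}, so one would like to shrink a model before checking it.

Belardinelli, Ferrando, Jamroga, Malvone and Murano \cite{BFJMM23} proposed three-valued abstraction for this purpose. States are clustered by an equivalence relation, and sentences are evaluated on the result as true, false or undefined. Their Preservation Theorem asserts that every such abstraction is \emph{sound}, meaning that its definite verdicts hold in the original model. That assertion is false (Example~\ref{ex}). Merging states removes information from strategies, and SL can detect the loss.

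This leaves open the question on which the method rests: \emph{which abstractions are sound for SL?} For modal logic the answer is a simulation-like preorder on states, computable in polynomial time \cite{BG99}. Since SL is decidable on both models, one may expect a finer but still computable relation to do the same job. We show that there is none.

\paragraph{Our Contribution.}
We work with finite models and perfect-recall strategies, and use the abstraction of \cite{BFJMM23} unchanged. There are three groups of results.

First, in Sec.~\ref{sec:exact} we characterise soundness exactly, by a \emph{correspondence} between the histories of the two models (Theorem~\ref{thm:exact}). In particular, an abstraction is sound if it never merges two successors of one state.

Second, in Sec.~\ref{sec:undec} we prove the main result: soundness is $\Pi^0_1$-complete (Theorem~\ref{thm:main}). Two agents and a single merged pair of successors suffice. One reduction covers every logic between next-time Boolean-goal SL and full SL. It can be made to produce deterministic abstract models, or abstract models in which all atoms are defined. Thus every effective criterion for soundness either accepts an unsound abstraction or misses a sound one.

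Third, in Sec.~\ref{sec:dec} we identify decidable cases. If abstract states are told apart by their atoms, as in predicate abstraction, soundness for SL is PSpace-complete. If the abstract model is deterministic and all its atoms are defined, the problem is in P. For one-goal sentences, the conclusion of \cite{BFJMM23} holds for every abstraction.

\paragraph{Related Work.}
Bruns and Godefroid \cite{BG99} characterised the preservation of definite modal verdicts on partial Kripke structures. Ball and Kupferman \cite{BK06} developed three-valued abstraction for alternating-time specifications. Theorem~\ref{thm:exact} is an SL counterpart of the first result, and uses characteristic formulas in the tradition of Hennessy and Milner \cite{HM85}.

It is known that SL is sensitive to the duplication of states. Its Boolean-goal fragment is not invariant under decision-unwinding \cite{MMPV17}, and the existence of Nash equilibria is not invariant under bisimulation \cite{GHPW19}. Example~\ref{ex} is a small instance of this phenomenon. Bisimulations for fragments of two-valued SL are studied in \cite{BDM18}.

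The closest undecidability result concerns history-based bisimulation for ATL with imperfect information \cite{BDMT20}. In our setting information is perfect and model checking is decidable. Our reduction adapts the chains of indistinguishable histories known from multi-player games and distributed synthesis \cite{PR79,PR90}. The difficulty is to make such chains arise from the comparison of two perfect-information models, while still matching every strategy of each. Satisfiability of SL is also undecidable, and its exact degree was recently determined \cite{Psh26}. That problem quantifies over models, whereas here both finite models are given.

\section{Strategy Logic and Its Abstraction}

This section fixes the definitions, following \cite{MMPV14,BFJMM23}.

\subsection{Syntax}

Formulas are in negation normal form. For atoms $p$, agents $a$ and variables $x$,
\[
\varphi::=\top\mid\bot\mid p\mid\neg p\mid\varphi\wedge\varphi\mid\varphi\vee\varphi\mid\exists x\,\varphi\mid\forall x\,\varphi\mid(a,x)\varphi\mid X\varphi\mid\varphi\,U\varphi\mid\varphi\,R\,\varphi .
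\]
A \emph{sentence} has no free variable, and each of its temporal operators lies in the scope of a binding for every agent.

Sentences of the \emph{Boolean-goal} fragment SL[BG] are positive Boolean combinations of literals and formulas $\wp\beta$. Here $\beta$ is a positive Boolean combination of goals, and the prefix $\wp$ quantifies its free variables. A \emph{goal} is a list of bindings, one for each agent, followed by an LTL formula over sentences of the fragment. In the \emph{one-goal} fragment SL[1G], each $\beta$ is a single goal. We write $\BGX$ for the SL[BG] sentences that use no temporal operator except $X$ and never bind one variable to two different agents.

\subsection{Semantics}

\begin{definition}[Models]
A \emph{three-valued CGS} is a tuple $\langle\Ag,\St,s_0,\Act,\Must,\tau,\AP,V\rangle$ in which all sets are finite, $\Act\neq\emptyset$, $\Must\subseteq\Act$, and $V:\St\times\AP\to\{\top,\bot,\uval\}$. For each state $s$ and joint action $\vec d\in\Act^{\Ag}$, the set $\tau(s,\vec d)\subseteq\St$ of may-successors is nonempty. It is a singleton if all actions of $\vec d$ lie in $\Must$.

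The model is \emph{deterministic} if all these sets are singletons, and then we identify them with their elements. A \emph{concurrent game structure (CGS)} is a deterministic model with $\Must=\Act$ in which no atom is undefined.
\end{definition}

\paragraph{Tracks, Rules, Plays.}
A \emph{track} of depth $n$ is a sequence $s_0s_1\dots s_n$ that starts at the initial state and follows $\tau$. These form the set $\Trk_n$, and $\last(\rho)$ is the last state of $\rho$. A \emph{rule} of depth $n$ is a map $\Trk_n\to\Act$. A \emph{strategy} consists of one rule for each depth, and an \emph{$n$-strategy} of one rule for each depth below $n$. \emph{Must} rules and strategies use only actions in $\Must$.

An \emph{assignment} $\chi$ maps agents and variables to strategies. A \emph{play} of $\chi$ from $\rho\in\Trk_n$ is an infinite extension $\pi$ of $\rho$ with $\pi_{i+1}\in\tau(\pi_i,(\chi(a)(\pi_{\le i}))_{a\in\Ag})$ for all $i\ge n$. It is a \emph{must play} if all these sets are singletons. Clearly,
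\begin{equation}\label{eq:must}
\text{a must play of $\chi$ from $\rho$ is the only play of $\chi$ from $\rho$.}
\end{equation}

\begin{definition}[Satisfaction]\label{def:sat}
The value of a formula at a track $\rho$ under $\chi$ is given below. It is $\uval$ when no clause applies.
\begin{itemize}[leftmargin=15pt]
\item Literals are evaluated at $\last(\rho)$, with $\neg\uval=\uval$. Conjunction and disjunction are minimum and maximum for $\bot<\uval<\top$.
\item $\exists x\,\varphi$ is $\top$ if $\varphi$ is $\top$ under $\chi[x\mapsto f]$ for some must strategy $f$. It is $\bot$ if $\varphi$ is $\bot$ under $\chi[x\mapsto f]$ for every strategy $f$. For $\forall x\,\varphi$, exchange $\top$ and $\bot$.
\item $(a,x)\varphi$ has the value of $\varphi$ under $\chi[a\mapsto\chi(x)]$.
\item A formula with main operator $X$, $U$ or $R$ is $\top$ if every play of $\chi$ from $\rho$ meets the usual truth condition of that operator. It is $\bot$ if some must play meets the usual falsity condition. In these conditions an operand counts as true (false) at a prefix of the play if it has value $\top$ ($\bot$) there under $\chi$.
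\end{itemize}
\end{definition}

Evaluating at tracks is equivalent to the usual translation of assignments along plays.\footnote{We take $R$ to be the dual of $U$. The clause printed in \cite{BFJMM23} has $j\le i$ in place of $j<i$. All sentences that we construct use $X$ only.} On a CGS we obtain the standard two-valued semantics. The value of a sentence depends only on $\last(\rho)$. Its value \emph{in} a model is its value at the initial state.

\subsection{Abstraction}

\begin{definition}[Abstraction \cite{BFJMM23}]
Let $G$ be a CGS and $\approx$ an equivalence on its states. The model $\abstr(G)$ has the classes $[s]$ as states, initial state $[s_0]$, the actions of $G$, and transitions
\[
\tau([s],\vec d)=\{[\tau(s',\vec d)]\mid s'\approx s\}.
\]
An atom has its common value on $[s]$ if it is constant there, and value $\uval$ otherwise. The set $\Must$ is a maximal set of actions whose joint actions have a unique successor at every class.
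\end{definition}

As $G$ is deterministic, the must transitions of \cite{BFJMM23} are exactly the transitions with a unique may-successor. So our must plays agree with theirs. In decision problems, $G$ is given by its transition table and $\Must$ is part of the input. In all our lower bounds the maximal set is unique. We write $[\rho]$ for the abstract track obtained by replacing the states of $\rho$ by their classes.

\begin{definition}[Soundness]
Let $A$ be a three-valued CGS and $G$ a CGS with the same agents and atoms. A sentence gets a \emph{wrong verdict} if its value in $A$ is $\top$ or $\bot$ and differs from its value in $G$. We call $A$ \emph{$\mathcal L$-sound} for $G$ if no sentence of $\mathcal L$ gets a wrong verdict, and \emph{sound} if it is SL-sound. An abstraction is \emph{sound at $s$} if it is sound with $[s]$ and $s$ as initial states.
\end{definition}

\begin{example}\label{ex}
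There are two agents, $0$ and $1$. At the initial state agent $1$ chooses between states $t$ and $t'$, where $p$ is false. At each of them agent $0$ chooses between two absorbing states, of which exactly one satisfies $p$. Merge $t$ with $t'$, and consider
\[
\forall x\,\forall y\,\forall y'\,\bigl((0,x)(1,y)XXp\ \vee\ (0,x)(1,y')XX\neg p\bigr).
\]
The abstraction has a single track of depth $1$. The action of $x$ there makes one disjunct true, so the value is $\top$. In the concrete model $x$ can avoid $p$ from $t$ and reach it from $t'$, so the sentence is false.
\end{example}

This refutes Theorem~4.2 and Corollary~4.3 of \cite{BFJMM23}, as well as their memoryless versions. The proof there assumes that every concrete strategy is the concretisation of an abstract one, which fails for $x$.

\section{An Exact Preservation Theorem}\label{sec:exact}

In Example~\ref{ex} each concrete state, taken alone, is simulated by its class. What fails is that one abstract decision must answer several concrete decisions at once. We therefore match whole rules.

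\begin{definition}[Correspondence]
A \emph{correspondence} from $A$ to $G$ consists, for every $n$, of a relation $H_n\subseteq\Trk_n(A)\times\Trk_n(G)$ and a relation $Z_n$ between the rules of depth $n$ of $A$ and of $G$, such that:
\begin{enumerate}[label=(C\arabic*),leftmargin=30pt]
\item $H_0$ contains the pair of initial states. If $(\alpha,\rho)\in H_n$, then every atom defined at $\last(\alpha)$ has the same value at $\last(\rho)$.
\item Every must rule of $A$ of depth $n$, and every rule of $G$ of depth $n$, has a partner in $Z_n$.
\item Let $(\alpha,\rho)\in H_n$ and $(f_a,g_a)\in Z_n$ for each agent $a$. Put $s=\tau_G(\last(\rho),(g_a(\rho))_a)$. Then $(\alpha c,\rho s)\in H_{n+1}$ for some $c\in\tau_A(\last(\alpha),(f_a(\alpha))_a)$.
\end{enumerate}
An \emph{$n$-correspondence} consists of $H_0,\dots,H_n$ and $Z_0,\dots,Z_{n-1}$ satisfying those conditions that involve only these relations.
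\end{definition}

\begin{theorem}[Exact Preservation]\label{thm:exact}
For a three-valued CGS $A$ and a CGS $G$ with the same agents and atoms, the following are equivalent: (1) $A$ is sound for $G$; (2) there is an $n$-correspondence from $A$ to $G$ for every $n$; (3) there is a correspondence from $A$ to $G$.
\end{theorem}

\begin{proof}
\case{$(3)\Rightarrow(1)$} Call two strategies \emph{matched} if their rules are related by $Z_n$ at every depth $n$. Call two assignments matched if they are matched pointwise. By (C2), every must strategy of $A$ and every strategy of $G$ has a match. We show by induction on $\varphi$ that, for matched assignments and $(\alpha,\rho)\in H_n$, a definite value of $\varphi$ at $\alpha$ is also its value at $\rho$.

Literals are covered by (C1). Connectives and bindings are immediate. If $\exists x\,\psi$ is $\top$, match the witnessing must strategy and apply the hypothesis. If it is $\bot$, match an arbitrary strategy of $G$ and apply the hypothesis. The universal quantifier is dual.

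For a temporal operator, let $\pi$ be the play from $\rho$ in $G$. Repeated use of (C3) gives a play $\pi'$ from $\alpha$ whose prefixes of depth at least $n$ are $H$-related to those of $\pi$. If the value is $\top$, then $\pi'$ meets the truth condition. If it is $\bot$, then $\pi'$ meets the falsity condition, by \eqref{eq:must}. The hypothesis transfers either condition to $\pi$.

\case{$(1)\Rightarrow(2)$} Fix $n\ge1$. List the must $n$-strategies of $A$ as $F_1,\dots,F_m$, where $m=0$ is possible. Let $l$ be the number of $n$-strategies of $G$, and let $W=\{x_1,\dots,x_m,y_1,\dots,y_l\}$ be a set of variables. Let $\eta$ range over the maps from $W$ to $n$-strategies of $A$ with $\eta(x_i)=F_i$ for all $i$.

Write $\mathit{lit}(\alpha)$ for the conjunction of the literals with value $\top$ at $\last(\alpha)$. For $\alpha$ of depth $n$ put $\theta^\eta_\alpha=\mathit{lit}(\alpha)$. For $\alpha$ of smaller depth put
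\[
\theta^\eta_\alpha=\mathit{lit}(\alpha)\wedge\bigwedge_{\vec z\in W^{\Ag}}(\Ag,\vec z)\,X\bigvee\bigl\{\theta^\eta_{\alpha c}\mid c\in\tau_A(\last(\alpha),(\eta(z_a)(\alpha))_a)\bigr\},
\]
where $(\Ag,\vec z)$ binds each agent $a$ to $z_a$. By downward induction, $\theta^\eta_\alpha$ is $\top$ at $\alpha$ under any assignment that extends $\eta$. Hence the sentence $\exists\vec x\,\forall\vec y\,\bigvee_\eta\theta^\eta_{s_0}$ is $\top$ in $A$, and so it is true in $G$.

Choose witnesses for $\vec x$ in $G$, and let $\vec y$ list extensions of all $n$-strategies of $G$. Under the resulting assignment $\chi$, some $\theta^\eta_{s_0}$ is true. Let $H_j$ contain the pairs $(\alpha,\rho)$ of depth $j$ such that $\theta^\eta_\alpha$ is true at $\rho$ under $\chi$. Let $Z_j$ pair the depth-$j$ rules of $\eta(z)$ and $\chi(z)$, for each $z\in W$. The two lists give (C2). The formulas $\theta^\eta_\alpha$ have no free agents, and their conjuncts give (C1) and (C3).

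\case{$(2)\Rightarrow(3)$} There are finitely many $n$-correspondences for each $n$, and they are closed under truncation. Apply K\"onig's lemma.
\end{proof}

Call two distinct successors of a reachable state \emph{siblings}.

\begin{corollary}\label{cor:sib}
If $\approx$ merges no siblings, then $\abstr(G)$ is sound.
\end{corollary}

\begin{proof}
The map $\rho\mapsto[\rho]$ is injective. Let $H_n$ consist of the pairs $([\rho],\rho)$. Put $(f,g)\in Z_n$ if $f([\rho])=g(\rho)$ for all $\rho\in\Trk_n(G)$. Injectivity gives (C2), and the definition of $\abstr(G)$ gives (C1) and (C3).
\end{proof}

\section{Undecidability of Soundness}\label{sec:undec}

A \emph{tile set} is a finite set $D$ with relations $\Hor,\Ver\subseteq D^2$. A \emph{tiling} is a map $T:\mathbb Z^2\to D$ with $(T(i,t),T(i+1,t))\in\Hor$ and $(T(i,t),T(i,t+1))\in\Ver$ for all $i,t$. The existence of a tiling is $\Pi^0_1$-complete \cite{Ber66}. By compactness, a tiling exists as soon as arbitrarily large squares can be tiled.

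\begin{theorem}[Undecidability]\label{thm:main}
From a tile set $D$ one can compute a two-agent CGS and an equivalence that merges exactly one pair of siblings, such that:
\begin{itemize}[leftmargin=15pt]
\item if $D$ has a tiling, the abstraction is sound at every state;
\item otherwise, some sentence of $\BGX$ gets a wrong verdict at the initial state.
\end{itemize}
One can also require either (a) that the abstraction is deterministic, or (b) that it has no undefined atom.

Consequently, $\mathcal L$-soundness of abstractions is $\Pi^0_1$-hard whenever $\BGX\subseteq\mathcal L\subseteq\mathrm{SL}$, and soundness is $\Pi^0_1$-complete.
\end{theorem}

We first construct two separate models $A$ and $B$ such that $A$ is sound for $B$ exactly when $D$ has a tiling. Even columns of the tiling will be tracks of $A$, and odd columns tracks of $B$. Each column is compared with both its neighbours. Its track does not record which comparison is taking place, so it must show the same tiles to both. We then place $A$ and $B$ inside one abstraction.

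\subsection{Two Games from a Tile Set}

We may assume that every tile has a $\Ver$-successor. Otherwise add a tile that fits above every tile, itself included, and has no horizontal neighbour. Let $e\uparrow d$ be $d$ if $(e,d)\in\Ver$, and a fixed $\Ver$-successor of $e$ otherwise.

We define deterministic transition structures $M_0$ and $M_1$ with agents $0$ and $1$. In $M_\sigma$, agent $\sigma$ is the \emph{builder} and agent $1-\sigma$ is the \emph{tester}. Indices of models and agents are taken modulo $2$.

\paragraph{Actions.}
A \emph{builder move} consists of a decision $o\in\{\kw{stop},\kw{go}\}$, a flag that is raised or not, and a tile $d$. A \emph{tester move} consists of an order $o'\in\{\kw{stop},\kw{go}\}$ and a mode $m\in\{\kw{wait},\kw{probe},\kw{leave},\kw{resign}\}$. An action is a builder move together with a tester move. Only the component for the agent's role has any effect.

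\paragraph{States and Transitions.}
The states of $M_\sigma$ are:
\begin{itemize}[leftmargin=15pt]
\item $\kw{gen}_r$ for $r\in\mathbb Z_4$, with $\kw{gen}_0$ initial;
\item the \emph{tile states} $\kw{new}_{r,e}$ and $\kw{cell}_{r,e}$, for $r\in\mathbb Z_4$ with $r\equiv\sigma\pmod 2$ and $e\in D$;
\item the \emph{terminal states} $\kw{rep}_{\kw{stop}}$, $\kw{rep}_{\kw{go}}$, $\kw{left}$, $\kw{quit}$ and $\kw{free}$.
\end{itemize}
If the state is terminal or the tester resigns, the next state is $\kw{free}$. Otherwise it is given by the first applicable entry below.

\begin{center}
\begin{tabular}{ll}
\toprule
State & Next state\\
\midrule
$\kw{gen}_r$, $r\equiv\sigma\pmod 2$ & $\kw{rep}_o$ if $m=\kw{probe}$; \ $\kw{new}_{r,d}$ if $o=\kw{stop}$; \ $\kw{left}$ if $m=\kw{leave}$; \ $\kw{gen}_{r+1}$\\
$\kw{gen}_r$, $r\not\equiv\sigma\pmod 2$ & $\kw{rep}_{o'}$ if the flag is raised; \ $\kw{gen}_{r+1}$\\
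$\kw{new}_{r,e}$ & $\kw{quit}$ if the flag is raised; \ $\kw{cell}_{r,e\uparrow d}$\\
$\kw{cell}_{r,e}$ & $\kw{cell}_{r,e\uparrow d}$\\
\bottomrule
\end{tabular}
\end{center}

\paragraph{Conflicts.}
A state of one structure \emph{conflicts} with a state of the other if, in either order, they are:
\begin{enumerate}[label=(K\arabic*),leftmargin=30pt]
\item a $\kw{rep}$ state and a $\kw{gen}$ state, or $\kw{rep}_{\kw{stop}}$ and $\kw{rep}_{\kw{go}}$;
\item $\kw{left}$ and $\kw{quit}$;
\item tile states with subscripts $(r,e)$ and $(r+1,e')$, where $(e,e')\notin\Hor$.
\end{enumerate}
Nothing conflicts with $\kw{free}$. Condition (K1) will force a builder to start a column when ordered. The states in (K2) serve to end comparisons between columns that are not adjacent.

\paragraph{Labels.}
Take an atom $p_c$ for each state $c$ of $M_0$, and two more atoms $p,q$ for later use. The model $A$ is $M_0$ with $\Must=\Act$, where $p_c$ is $\top$ at $c$ and all other values are $\uval$. The CGS $B$ is $M_1$, where $p_c$ is true exactly at the states that do not conflict with $c$, the atom $p$ is true exactly at $\kw{free}$, and $q$ is false everywhere. For $A$ and $B$, the label requirement in (C1) says precisely that the last states do not conflict.

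\subsection{Tilings Give Soundness}

\begin{lemma}\label{lem:yes}
If $D$ has a tiling, there is a correspondence from $A$ to $B$.
\end{lemma}

\begin{proof}
Let $T$ be a tiling. For $i\ge0$, let $\kappa_i$ be the path of $M_i$ whose state at time $t$ is $\kw{gen}_t$ for $t\le i$, is $\kw{new}_{i,T(i,t)}$ for $t=i+1$, and is $\kw{cell}_{i,T(i,t)}$ afterwards. Write $\kappa_i^t$ for its prefix of depth $t$. The tracks $\kappa^t_t$ and $\kappa^t_{t+1}$ consist of $\kw{gen}$ states only. Among $\kappa^t_0,\dots,\kappa^t_{t+1}$, those in the same structure are distinct.

Listing the track of $M_0$ first, let $H_t$ contain:
\begin{itemize}[leftmargin=15pt]
\item the pairs formed by $\kappa^t_i$ and $\kappa^t_{i+1}$, for $0\le i\le t$;
\item all pairs of depth $t$ whose last states do not conflict and include a terminal state.
\end{itemize}
Since $T$ respects $\Hor$, (C1) holds.

Given a tester rule $\xi$ of depth $t$ in one structure, we define a builder rule in the other, called its \emph{reply}. It obeys those of the following clauses that concern its own structure, and is fixed arbitrarily elsewhere.
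\begin{itemize}[leftmargin=15pt]
\item At $\kappa^t_i$ with $i\le t$, it chooses the tile $T(i,t+1)$.
\item At $\kappa^t_t$, its decision is the order of $\xi$ at $\kappa^t_{t+1}$.
\item At $\kappa^t_{t+1}$, it raises the flag iff the mode of $\xi$ at $\kappa^t_t$ is $\kw{probe}$.
\item At $\kappa^t_{t-1}$, if $t\ge1$, it raises the flag iff the mode of $\xi$ at $\kappa^t_t$ is not $\kw{leave}$.
\end{itemize}
A rule of $M_\sigma$ is a pair $(\beta_\sigma,\xi_\sigma)$ of a builder rule and a tester rule. Let $Z_t$ relate $(\beta_0,\xi_0)$ to $(\beta_1,\xi_1)$ if, for both values of $\sigma$, either $\xi_{1-\sigma}$ resigns everywhere or $\beta_\sigma$ is the reply to $\xi_{1-\sigma}$. Any rule $(\beta,\xi)$ on either side has a partner, namely the reply to $\xi$ together with the rule that resigns everywhere. This gives (C2).

For (C3), fix a pair in $H_t$ and one pair in $Z_t$ for each agent. If a last state is terminal, or a tester resigns at the current track, one side moves to $\kw{free}$ and we are done. Otherwise the tracks are $\kappa^t_i$ and $\kappa^t_{i+1}$ for some $i\le t$. The builder of each structure is the tester of the other, so each builder uses the reply to the tester rule in force on the other side.

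\case{Case $i\le t-2$} The first track extends to $\kappa^{t+1}_i$. The second extends to $\kappa^{t+1}_{i+1}$ or moves to $\kw{quit}$, which conflicts with no tile state.

\case{Case $i=t-1$} Suppose the mode at $\kappa^t_t$ is $\kw{leave}$. Then the first track extends to $\kappa^{t+1}_{t-1}$. The second extends to $\kappa^{t+1}_t$ or moves to $\kw{left}$, which conflicts with no tile state. For any other mode, the first moves to $\kw{quit}$ and the second does not move to $\kw{left}$.

\case{Case $i=t$} If the mode at $\kappa^t_t$ is $\kw{probe}$, both tracks move to $\kw{rep}_{o'}$, where $o'$ is the order at $\kappa^t_{t+1}$. Otherwise the second extends to $\kappa^{t+1}_{t+1}$. The first then extends to $\kappa^{t+1}_t$ or to $\kappa^{t+1}_{t+2}$, or moves to $\kw{left}$, which conflicts with no $\kw{gen}$ state.

\smallskip
In every case the new pair belongs to $H_{t+1}$.
\end{proof}

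\subsection{Soundness Gives Tilings}

\begin{lemma}\label{lem:no}
If $D$ has no tiling, some $\varphi\in\BGX$ is $\top$ in $A$ and false in $B$. In $\varphi$, agent $0$ is bound only to universally quantified variables.
\end{lemma}

\begin{proof}
Fix $n\ge 2$. A \emph{script} is a sequence of tester moves for the times $0,\dots,n-1$, none of which resigns. We view it as a tester strategy that depends only on time, continued by the \emph{plain} move $(\kw{go},\kw{wait})$. Take variables $x_\xi,y_\xi$ for each script $\xi$, and put
\[
\varphi_n=\exists\vec y\ \forall\vec x\ \bigvee_\eta\ \bigwedge_{\xi,\zeta}\ (0,x_\xi)(1,y_\zeta)\bigwedge_{t\le n}X^t\,p_{c(\eta(\xi),\zeta,t)} .
\]
Here $\eta$ ranges over the maps from scripts to builder $n$-strategies of $M_0$, and $c(\beta,\zeta,t)$ is the state of $M_0$ at time $t$ when builder $\beta$ meets tester $\zeta$. Letting each $y_\zeta$ follow $\zeta$ shows that $\varphi_n$ is $\top$ in $A$. We assume that $\varphi_n$ is true in $B$, and tile the set $\{(i,t)\mid 0\le i\le n-2,\ i<t\le n\}$. These sets contain arbitrarily large squares, so the lemma follows.

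Choose witnesses for $\vec y$ in $B$, let each $x_\xi$ follow $\xi$, and take a true disjunct $\eta$. Let $\xi^0$ be any extension of $\eta(\xi)$, and let $\xi^1$ be the builder component of $y_\xi$. To \emph{give} a script $\xi$ to agent $a$ means that she uses $\xi^a$ as builder in $M_a$ and $\xi$ as tester in $M_{1-a}$. The truth of the disjunct says:
\begin{equation}\label{eq:nc}
\text{whatever scripts the agents are given, the two plays have no conflict at any time $t\le n$.}
\end{equation}

\case{Builders obey} Write $\gamma^t$ for the track $\kw{gen}_0\dots\kw{gen}_t$ in either structure. We claim the following for $t<n$, an agent $a$, and a script $\xi$ whose moves before time $t$ are plain.
\begin{enumerate}[label=(\roman*)]
\item If $t\equiv a \pmod 2$, the decision of $\xi^a$ at $\gamma^t$ is the order of $\xi$ at time $t$.
\item If $t\not\equiv a \pmod 2$ and $\xi$ waits at time $t$, then $\xi^a$ does not raise the flag at $\gamma^t$.
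\end{enumerate}
We use induction on $t$. By the hypothesis, if both agents are given scripts that are plain before $t$, both plays begin with $\gamma^t$.

For (i), give the other agent a script that is plain before $t$ and probes at $t$. Then $M_a$ moves to $\kw{rep}_o$, where $o$ is the decision of $\xi^a$. The other structure moves to a $\kw{gen}$ state or to $\kw{rep}_{o'}$, where $o'$ is the order of $\xi$. By \eqref{eq:nc} and (K1), $o=o'$.

For (ii), give the other agent the all-plain script. By (i), $M_{1-a}$ moves to a $\kw{gen}$ state. Raising the flag would take $M_a$ to a $\kw{rep}$ state, contrary to \eqref{eq:nc}.

\case{Columns} For $0\le i\le n-2$, let $\xi_i$ be plain except for $(\kw{stop},\kw{wait})$ at time $i$ and $(\kw{go},\kw{leave})$ at time $i+1$. Give $\xi_i$ to agent $i$ and the all-plain script to the other agent. Let $\lambda_i$ be the resulting play of $M_i$.

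By the claim, $\lambda_i$ begins with $\gamma^i$ and then enters a $\kw{new}$ state. The other play begins with $\gamma^{i+1}$. There its builder decides to go and its tester leaves, so it reaches $\kw{left}$ at time $i+2$. By \eqref{eq:nc} and (K2), $\lambda_i$ does not quit. Hence at every time $t>i$ it is in a tile state, with subscripts $(i,T(i,t))$, say. These tiles respect $\Ver$ by construction.

\case{Neighbours} For $i+1\le n-2$, give $\xi_i$ to agent $i$ and $\xi_{i+1}$ to agent $i+1$. We check that the two plays are still $\lambda_i$ and $\lambda_{i+1}$. In tile states the moves of a script have no effect.

In $M_i$, the tester $\xi_{i+1}$ is plain through time $i$, after which the play is in tile states. So the play is $\lambda_i$.

In $M_{i+1}$, the tester $\xi_i$ differs from the all-plain script twice. Its order at time $i$ has no effect, because the flag is not raised, by (ii). Its mode $\kw{leave}$ at time $i+1$ has no effect, because the builder stops, by (i). So the play is $\lambda_{i+1}$.

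Now \eqref{eq:nc} and (K3) give $(T(i,t),T(i+1,t))\in\Hor$ for $i+2\le t\le n$.
\end{proof}

\subsection{From Two Games to One Abstraction}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Membership in $\Pi^0_1$ follows from item (2) of Theorem~\ref{thm:exact}. It remains to give the two reductions.

\case{Construction for (a)} Let $A^+$ be $M_0$ with all atoms true everywhere. Let $A^-$ be $M_0$ with only $p_c$ true at each state $c$. The CGS $G$ consists of $A^+$, $A^-$, two copies $B_1,B_2$ of $B$, and two new states $s_0,b$ at which all atoms are true. At $s_0$ the action of agent $1$ selects one of four options, through a fixed surjection $\Act\to\{1,2,3,4\}$. Options $1,2,3$ lead to the initial states of $B_1,B_2,A^+$. Option $4$ leads to $b$, whose only successor is the initial state of $A^-$.

The equivalence merges corresponding states of $B_1$ and $B_2$, and corresponding states of $A^+$ and $A^-$. The abstraction is deterministic. In it, options $1$ and $2$ lead to $B$, option $3$ leads to $A$, and option $4$ leads through $b$ to $A$. The only merged siblings are the initial states of $B_1$ and $B_2$. By Corollary~\ref{cor:sib}, the abstraction is sound at every state other than $s_0$.

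Suppose $D$ has a tiling. Let $Z_0$ relate the rules whose abstract and concrete options form one of the pairs
\[
(1,1),\quad(2,1),\quad(3,2),\quad(3,3),\quad(4,4).
\]
This covers all options on both sides and leads to four pairs of subtrees of tracks.
\begin{itemize}[leftmargin=15pt]
\item For $B$ and $B_1$, use the identity correspondence.
\item For $A$ (under option $3$) and $B_2$, use Lemma~\ref{lem:yes}.
\item For the two subtrees at $b$, use the correspondence of Corollary~\ref{cor:sib}.
\item For $A$ (under option $3$) and $A^+$, put all pairs of equal depth into $H$. Since $A$ has no value $\bot$, these pairs satisfy (C1), and they satisfy (C3) for arbitrary rules.
\end{itemize}
For $n\ge1$, let $Z_n$ relate two rules if their restrictions are related in each of the first three correspondences. Those three subtrees are pairwise disjoint on each side, so partners can be chosen independently and (C2) holds. Thus the abstraction is sound at $s_0$ too.

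Suppose $D$ has no tiling. With $\varphi$ from Lemma~\ref{lem:no}, let
\[
\Phi=\forall x\,\forall y\,\forall y'\,\bigl((0,x)(1,y)X(\varphi\vee q\vee Xp)\ \vee\ (0,x)(1,y')X(\varphi\vee q\vee X\neg p)\bigr).
\]
In the abstraction, if $y$ or $y'$ takes option $3$ or $4$, its goal is $\top$ through $\varphi$ or $q$. Otherwise both lead to the same track, which ends in the initial state of $B$. Then $p$ holds at the next step iff $x$ resigns at that track, so again one goal is $\top$. In $G$, let $y$ and $y'$ lead to $B_1$ and $B_2$, and let $x$ resign in $B_2$ only. Both goals are false. So $\Phi$ gets a wrong verdict.

\case{Construction for (b)} We turn the undefined atoms of (a) into nondeterminism. Actions get an extra component, $\kw{pass}$ or $\kw{ask}$, which matters only for agent $0$. A \emph{completion} of a class $c$ is a two-valued valuation that agrees with $c$ on its defined atoms. The CGS $G'$ has initial state $s_0$ and the following states.
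\begin{itemize}[leftmargin=15pt]
\item For each valuation $v$ there is an absorbing \emph{report state} $\hat v$, labelled by $v$ and a new atom $\mathit{out}$. At all other states every atom is false.
\item Each state $s$ of $G$ behaves as in $G$ under $\kw{pass}$. Under $\kw{ask}$ it moves to $\hat v$, where $v$ is its label in $G$.
\item For each class $c$ there are states $(c,*)$ and $(c,v)$, one for each completion $v$. They move to $(c',*)$, where $c'$ is the successor of $c$ in $\abstr(G)$, except that $(c,v)$ moves to $\hat v$ under $\kw{ask}$.
\end{itemize}
Add $(c,*)$ and all $(c,v)$ to the class $c$, and leave report states unmerged. All atoms of $\abstr(G')$ are defined. Under $\kw{pass}$, a class moves as in $\abstr(G)$. Under $\kw{ask}$, it may make that same move or report any completion. So the must actions are exactly those that pass. No further siblings are merged, and Corollary~\ref{cor:sib} again covers all states but $s_0$.

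Suppose $D$ has a tiling, and take the correspondence $(H,Z)$ from (a). Add to $H$ all pairs of equal depth that end in the same report state. Relate rules $f$ and $g$ if two conditions hold: their old components on report-free tracks are $Z$-related, and either $f$ asks everywhere or $g$ passes everywhere. Conditions (C1) and (C2) are clear. For (C3) at a pair in $H$, an ordinary concrete move is answered by the ordinary abstract move. If the concrete side reports $v$, then the abstract side asks too. By (C1) for $H$, $v$ is a completion of the abstract state, so the same report is available.

Suppose $D$ has no tiling. Translate $\Phi$ to $\Phi'\in\BGX$ by $(X\theta)'=X(\mathit{out}\vee\theta')$ and
\[
\ell'=\forall z\,\forall z'\,(0,z)(1,z')X(\neg\mathit{out}\vee\ell)
\]
for literals $\ell$, keeping the other operators. Consider report-free tracks, and project strategies to their old components. By induction on subformulas, if $\theta$ is $\top$ in $\abstr(G)$ then $\theta'$ is $\top$ in $\abstr(G')$. Indeed, the additional successors satisfy $\mathit{out}$ and report only completions, and existential witnesses can pass.

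Similarly, if $\theta'$ is true in $G'$ while agent $0$ and all universal variables of $\Phi$ always pass, then $\theta$ is true in $G$. For a literal, let $z$ ask. The condition on agent $0$ survives bindings because $\Phi$ binds her only to universal variables. Hence $\Phi'$ is $\top$ in $\abstr(G')$ and false in $G'$.
\end{proof}

\begin{corollary}
\begin{enumerate}[label=(\roman*)]
\item No recursively enumerable class of abstractions contains all sound ones and only $\BGX$-sound ones.
\item No algorithm, given $G$ and $\approx$, returns a sound refinement of $\approx$ with the fewest classes.
\item No computable function of an unsound abstraction bounds the length of its shortest sentence with a wrong verdict.
\end{enumerate}
\end{corollary}

\begin{proof}
A class as in (i) would make the existence of a tiling recursively enumerable. An algorithm as in (ii) would return $\approx$ itself exactly on the sound instances of Theorem~\ref{thm:main}. For (iii), Def.~\ref{def:sat} can be written in monadic second-order logic over the regular tree of tracks, so values of sentences are computable \cite{Rab69}. A bound would leave finitely many sentences to test, up to renaming of variables.
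\end{proof}

Item (i) applies to every notion of simulation whose instances have finite, effectively checkable witnesses.

\section{Decidable Cases}\label{sec:dec}

\subsection{Predicate Abstraction}

Call an abstraction \emph{visible} if any two distinct classes disagree on some atom that is defined in both. This includes the standard choice of merging the states that agree on a selected set of atoms.

\begin{theorem}\label{thm:visible}
Soundness of visible abstractions is PSpace-complete. Hardness holds with one agent.
\end{theorem}

\begin{proof}
\case{A criterion} Call $Y\subseteq\Act\times\Act$ \emph{safe for a state $s$} if every must action occurs as a first component, and $[\tau(s,\vec d)]\in\tau([s],\vec b)$ whenever $(b_a,d_a)\in Y$ for all agents $a$. Call a finite family $(s_j)_{j\in J}$ of equivalent states \emph{good} if there are relations $Y_j$, safe for $s_j$, such that
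\begin{equation}\label{eq:good}
\forall (d_j)_j\in\Act^J\ \ \exists b\in\Act\ \ \forall j\in J:\ (b,d_j)\in Y_j .
\end{equation}
We claim that the abstraction is sound iff, for every abstract track $\alpha$, the family $(\last(\rho))_{[\rho]=\alpha}$ is good.

Take a correspondence. By visibility and (C1), $(\alpha,\rho)\in H_n$ implies $\last(\alpha)=[\last(\rho)]$. Induction with (C2) and (C3) then gives $([\rho],\rho)\in H_n$ for every $\rho\in\Trk_n(G)$. Put $Y_\rho=\{(f([\rho]),g(\rho))\mid(f,g)\in Z_n\}$. These relations are safe by (C2) and (C3), and satisfy \eqref{eq:good} by (C2).

Conversely, take witnesses $Y_\rho$ for all the families. Let $H_n$ consist of the pairs $([\rho],\rho)$. Put $(f,g)\in Z_n$ if $(f([\rho]),g(\rho))\in Y_\rho$ for all $\rho\in\Trk_n(G)$. Safety gives (C3) and partners for must rules, and \eqref{eq:good} gives partners for concrete rules.

\case{Bounded counting} Let $m=|\Act|$. We show that goodness is unaffected by truncating the multiplicity of each state at $m+1$. Subfamilies of good families are good.

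For the other direction, take a good family with witnesses $Y_j$. Join an action $b$ to an index $j$ if $(b,d)\notin Y_j$ for some $d$. By K\"onig's theorem on bipartite matchings, this graph has a vertex cover $B_0\cup J_0$ of size at most $m$ such that $B_0$ can be matched injectively into $J\setminus J_0$.

Given any actions $d_j$ for $j\in J_0$, extend them so that each member of $B_0$ is excluded at its matched index. The action $b$ supplied by \eqref{eq:good} then lies outside $B_0$. It therefore fits every action at every index outside $J_0$. So indices outside $J_0$ can be duplicated, with their relations, without violating \eqref{eq:good}. A state that occurs $m+1$ times has such an index.

\case{Upper bound} The multiplicity of a state $t\in c$ in the family of $\alpha c$ is the sum of the multiplicities of its predecessors in the family of $\alpha$. This recurrence commutes with truncation. Guess $\alpha$ one state at a time, storing only the truncated multiplicities, and test goodness by exhaustive search. This detects unsoundness in nondeterministic polynomial space, which suffices by Savitch's theorem.

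\case{Lower bound} It is PSpace-complete to decide whether deterministic finite automata $\mathcal D_1,\dots,\mathcal D_n$ over $\{1,2\}$ accept a common word \cite{Koz77}. Assume $n\ge2$. Take one agent with actions $\{1,\dots,n\}\times\mathbb Z_3$, and these transitions:
\begin{itemize}[leftmargin=15pt]
\item From $s_0$, action $(j,e)$ leads to $(j,q,e,1)$, where $q$ is the initial state of $\mathcal D_j$.
\item From $(j,q,e,k)$, action $(i,e')$ reads $k'=e+e'\bmod3$. If $k'\neq0$, it leads to $(j,q',e,k')$, where $q'$ is the $k'$-successor of $q$. If $k'=0$, it leads to $t_j$ when $q$ is accepting and to $t_0$ otherwise.
\item From $t_j$, with $0\le j\le n$, action $(i,e)$ leads to $o_j$ if $i\ne j$ and to $o_0$ if $i=j$. The states $o_j$ are absorbing.
\end{itemize}
Merge the states with last component $k$ into a class $L_k$, for $k=1,2$, and merge all $t_j$ into a class $C$. Give every class its own atom. There are no must actions.

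Only families in $C$ can fail to be good. Indeed, the family at $s_0$ has one member, and the full relation is safe in $L_1$, in $L_2$ and at each $o_j$. At $C$, action $(i,e)$ may lead to every $o_j$ except $o_i$. So a family in $C$ is good iff it omits one of $t_1,\dots,t_n$. Finally, for $j\ge1$, the family of $s_0L_1L_{w_1}\dots L_{w_r}C$ contains $t_j$ iff $\mathcal D_j$ accepts $w_1\dots w_r$. Thus the abstraction is unsound iff a common word exists.
\end{proof}

\subsection{Two-valued Abstractions}

Theorem~\ref{thm:main} allows either restriction (a) or restriction (b). Imposing both makes the problem easy. The \emph{trace} of a path is its sequence of labels. Call a state \emph{inert} if all paths from it have the same trace, and a track inert if its last state is. Successors of inert states are inert.

\begin{theorem}
Suppose $\abstr(G)$ is deterministic and has no undefined atom. Then it is sound iff $\approx$ merges no non-inert siblings. This can be checked in polynomial time.
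\end{theorem}

\begin{proof}
Under the hypothesis, $s$ and $[s]$ have the same traces, and $\rho\mapsto[\rho]$ is onto. So this map sends the non-inert tracks of each depth onto the non-inert abstract tracks of that depth. The stated condition says that it does so injectively.

Suppose it does. Let $H_n$ contain the pairs $([\rho],\rho)$, and all pairs of inert tracks whose last states have the same trace. Put $(f,g)\in Z_n$ if $f([\rho])=g(\rho)$ for all non-inert $\rho$. Injectivity gives (C2). Condition (C3) holds at non-inert pairs because the actions agree, and at inert pairs for any actions.

Conversely, take a correspondence. By (C2) and (C3), every concrete track has an $H$-partner. Moreover, matched assignments produce equal traces from $H$-related tracks. So a partner $\alpha$ of a non-inert track $\rho$ is non-inert.

Such an $\alpha$ has no second partner $\rho'$. Otherwise, since $\rho$ and $\rho'$ have disjoint sets of extensions, one assignment could produce different traces from them, and its match would have to produce both from $\alpha$. At each depth there are thus at least as many non-inert abstract tracks as non-inert concrete ones. Hence the surjection is injective.

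Finally, $s$ is non-inert iff a pair of differently labelled states is reachable from $(s,s)$ in the synchronous square of the transition graph.
\end{proof}

\subsection{One-goal Sentences}

The sentence of Example~\ref{ex} has two goals. With one goal no wrong verdict is possible. The proof adapts the turn-based games known for SL[1G] \cite{MMPV14,CLM15}.

\begin{theorem}\label{thm:one}
Every abstraction is SL[1G]-sound at every state.
\end{theorem}

\begin{proof}
By induction and \eqref{eq:must}, if a formula is $\bot$ then the negation normal form of its negation is $\top$. So it suffices to treat the value $\top$. We use induction on sentences. The only nontrivial case is a sentence with prefix $\wp$ and a single goal with LTL part $\psi$. Suppose that it is $\top$ at $[s]$. Then $\Must\ne\emptyset$ if $\wp$ contains $\exists$.

Let $L$ be the set of abstract paths that satisfy $\psi$ when each literal and nested sentence is read as ``has value $\top$''. By induction on $\psi$, if $\psi$ is $\top$ under an assignment, then all plays of that assignment lie in $L$. By the outer hypothesis, a concrete path $\pi$ with $[\pi]\in L$ satisfies $\psi$.

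Consider the following game on the product of $\abstr(G)$ with a deterministic parity automaton for $L$, starting at $[s]$. In each round, actions for the variables are chosen in the order of $\wp$. Eve chooses must actions for existential variables, and Adam chooses arbitrary actions for universal ones. Adam then picks a may-successor for the joint action given by the bindings. Eve wins if the path lies in $L$. One player has a positional winning strategy \cite{EJ91}.

Suppose Adam has one. Define each universal strategy, at every track, by applying his strategy to the actions that the earlier variables take at that track. Whatever must strategies are chosen for the existential variables, his choices of successors give a play outside $L$. This contradicts the value $\top$.

So Eve has one. In $G$, define each existential strategy at $\rho$ by applying her strategy, at the position determined by $[\rho]$, to the actions of the earlier variables at $\rho$. Every resulting play $\pi$ has $[\pi]\in L$, so the sentence is true at $s$.
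\end{proof}

In particular, under perfect recall, Theorem~\ref{thm:one} justifies the use of abstraction for the mutual exclusion property in the scheduler experiments of \cite{BFJMM23}.

\section{Conclusion}

For finite models and perfect recall, soundness of three-valued abstraction for Strategy Logic has an exact structural description, and that description cannot be made effective. A verification tool that promises correct verdicts must therefore settle for less than all sound abstractions, restrict the specifications, or change the abstract semantics. Corollary~\ref{cor:sib} and Sec.~\ref{sec:dec} provide tests for the first two options. Our decision procedures concern soundness for full SL. We leave open whether SL[BG]-soundness is decidable for visible abstractions.

\end{document}
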